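# Bivariate isotonic estimators under a constant truth: the $(\log N)^{7/2}$ law, asymptotic normality and limit shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $N$ uniform points in the unit square, compute the maximum likelihood estimator $\hat f_N$ of a density that is nonincreasing in each coordinate. We prove that $N\int(\hat f_N-1)^2$ and twice the log likelihood ratio are asymptotically $N(d_N,4d_N)$, for constants $d_N\sim\frac{2\sqrt2}{35}\kappa^2(\log N)^{7/2}$. The rescaled error $\hat f_N-1$ has an explicit nonrandom limit at each interior point. For an $n\times m$ table of independent standard normal errors, with $n\ge m\to\infty$, we prove the corresponding results and find the leading term of the statistical dimension of the monotone cone. The constant $\kappa\in(0,\infty)$ comes from a sharp form of the Leighton–Shor bound, proved here. It is defined by a limit and is not evaluated in closed form.

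*Key words and phrases.* Grenander estimator, isotonic regression, lower sets, statistical dimension, white noise.

## 1. Introduction

Grenander's (1956) estimator of a decreasing density is the slope of the concave majorant of the empirical distribution function. For a uniform sample, Groeneboom and Pyke (1983) showed that $N$ times its squared $L_2$-error is asymptotically $N(\log N,3\log N)$. The likelihood ratio behaves in the same way; see Groeneboom (2019). The proofs rest on the combinatorial description of the majorant due to Sparre Andersen (1954). The estimator also exists in the plane (Robertson, 1967; Polonik, 1998), but there this description is lost.

The same obstacle appears in order restricted regression. For a table with normal errors, the test of homogeneity against a trend in rows and columns uses the squared norm of the isotonic fit (Barlow et al., 1972). Under pure noise its mean $\delta$ is the statistical dimension of the monotone cone. For a single row of length $n$, $\delta=\sum_{j\le n}1/j$ (Amelunxen et al., 2014). For an $n\times n$ table, the bounds known to us are
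$$c(\log n)^2\le\delta\le C(\log n)^8 .$$
See Chatterjee, Guntuboyina and Sen (2018) and Han et al. (2019). Goldstein, Nourdin and Peccati (2017) give normal approximations for general cones, but these do not determine the mean or the variance.

A third line of work concerns the largest discrepancy of $N$ random points over the lower sets of a square. Its order is $N^{1/2}(\log N)^{3/4}$ (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). For a related problem, in which a quadratic penalty replaces the constraint on the curve, Otto, Palmieri and Wagner (2025) proved that a leading constant exists. Lemmas 2.1–2.3 below give the version of their result that we need, and the comparison of two scales follows their idea.

In Section 2 we pass from the quadratic penalty to the constraint by solving a control problem for the slope of the curve. This gives a leading constant $\kappa$ for the discrepancy. Section 3 shows that the isotonic fit to pure noise is nonrandom to first order. In the interior its shape is
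$$\varphi(x,y)=\frac{1-x-y}{\sqrt{x(1-x)y(1-y)}}.\tag{1.1}$$
Section 4 treats normal tables. For a square table, $\delta\sim\frac{16}{35}\kappa^2(\log n)^{7/2}$, and the test statistic is asymptotically linear in the data. Section 5 proves the bivariate form of the theorem of Groeneboom and Pyke.

We use the inequalities of Bernstein, Dudley, Efron–Stein and Sudakov–Fernique, and the Gaussian isoperimetric and Poincaré inequalities, as in Boucheron, Lugosi and Massart (2013). For the Poisson Poincaré inequality see Last and Penrose (2017). Positive constants $c,C$ may change from line to line.

## 2. Lipschitz curves in white noise

Let $W$ be white noise on the plane. For a bounded function $h$ on an interval $I$, let $W_I(h)$ be the noise of $\{x\in I,\,0\le y<h(x)\}$ minus that of $\{x\in I,\,h(x)\le y<0\}$. We omit $I$ when $I=[0,1]$. Then
$$E(W(h)-W(k))^2=\int|h-k|.$$
As processes in $k$, both $W(h+k)-W(h)$ and $\sigma^{-1/2}W(\sigma k)$ therefore have the law of $W(k)$.

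Dudley's bound will be used in the following form. Suppose a family of functions $\phi$ has $L_2$-norms at most $r$, and for each $\theta\in(0,1]$ is covered by $(Q/\theta)^\nu$ balls of radius $\theta r$, where $Q\ge2$ and $\nu\ge1$. Then
$$E\sup_\phi\Big(\int\phi\,dW\Big)^2\le Cr^2\nu\log Q.\tag{2.1}$$

Throughout, $b\ge4$ is a power of 4. Let $\mathcal P_b(I)$ consist of the continuous functions that vanish at the endpoints of $I$ and are linear on each of $b$ equal subintervals. Put $\mathcal E(k)=|I|^{-1}\int_Ik'^2$, so that $\mathcal E(k)\ge\max|k'|^2/b$ on $\mathcal P_b(I)$. Define
$$X(\lambda)=\max_{k\in\mathcal P_b}\{W(k)-\tfrac\lambda2\mathcal E(k)\},\qquad a_b=EX(1).$$
By scaling, $X(\lambda)$ has the law of $\lambda^{-1/3}X(1)$.

**Lemma 2.1.** *We have $c\log b\le a_b\le Cb$. For $0<\varepsilon\le\frac12$ and $t\ge0$,*
$$P\big[\,|X(1)-a_b|>4\varepsilon a_b+\varepsilon^{-1/3}(C+t^{4/3})\,\big]\le e^{-t^2/2}.\tag{2.2}$$

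**Proof.** Let $F(r)$ be the maximum of $W(k)$ over $k\in\mathcal P_b$ with $\mathcal E(k)\le r^2$. Since $\int|k|\le\mathcal E(k)^{1/2}$, (2.1) gives $EF(r)^2\le Crb$. Also
$$X(1)\le F(1)+\sum_{j\ge0}\big(F(2^{j+1})-4^j/2\big)_+ .$$
Using $(F-x)_+\le F^2/x$ we obtain $a_b\le Cb$.

For the lower bound write $b=4^J$. Attach a sign $s_I$ to each 4-adic interval $I$ of length at least $4/b$, and let $t_I$ be the tent on $I$ with slopes $\pm1$. The derivatives of the tents are orthogonal, so $k_s=\sum s_It_I$ has $\mathcal E(k_s)=J$. If $I$ is a maximal interval at which two sign systems $s,s'$ differ, then
$$\int_I|k_s-k_{s'}|\ge\tfrac12|I|^2\Big(1-\sum_{j\ge1}4^{-j}\Big)=\tfrac13|I|^2 .$$
Put $Y_s=8^{-1/2}\sum_I|I|\,G(I,(s_{I'})_{I'\supseteq I})$, where the $G$'s are independent standard normal variables. The display shows that $E(Y_s-Y_{s'})^2\le\int|k_s-k_{s'}|$. Choosing the signs greedily, from long intervals to short ones, gives $E\max Y_s\ge J/\sqrt{8\pi}$. By Sudakov–Fernique and scaling, $a_b\ge J(\sqrt{\sigma/8\pi}-\sigma^2/2)$ for all $\sigma>0$. Take $\sigma$ small.

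For (2.2), add to the noise a function of $L_2$-norm at most $t$. This changes $W(k)$ by at most
$$t\,\mathcal E(k)^{1/4}\le\tfrac\varepsilon2\mathcal E(k)+\varepsilon^{-1/3}t^{4/3}.$$
The new value of $X(1)$ thus lies between the old values of $X(1+\varepsilon)-\varepsilon^{-1/3}t^{4/3}$ and $X(1-\varepsilon)+\varepsilon^{-1/3}t^{4/3}$. Let $\mu\le2a_b$ be a median of $X(1)$. Then $(1\pm\varepsilon)^{-1/3}\mu$ is a median of $X(1\pm\varepsilon)$, and the isoperimetric inequality gives
$$P\big[\,|X(1)-\mu|>\varepsilon\mu+\varepsilon^{-1/3}t^{4/3}\,\big]\le e^{-t^2/2}.$$
Integration gives $|a_b-\mu|\le\varepsilon\mu+C\varepsilon^{-1/3}$, and (2.2) follows. □

The next lemma says that the gain from refining a polygon is nearly the same for all polygons. It can therefore be applied to a polygon that depends on the noise. Given $B$ and $K\ge2$, put
$$X_I(h,\lambda)=\max\Big\{\frac{W_I(h+k)-W_I(h)}{|I|}-\frac\lambda2\mathcal E(k):\ k\in\mathcal P_b(I),\ |k'|\le B\Big\},$$
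$$\Delta_I(h)=\sup_{1/K\le\lambda\le K}\big|X_I(h,\lambda)-\lambda^{-1/3}a_b\big|.$$

**Lemma 2.2.** *Let $b\ge b_0(K)$ and $b^2\le B\le b^5$. Divide $[0,1]$ into $d\ge1$ equal intervals $I$. Let $h$ range over the continuous functions that are linear on each $I$ and satisfy $|h(0)|\le B$, $|h'|\le B$. Then*
$$E\sup_h\frac1d\sum_I\Delta_I(h)\le C_K\,a_b(\log b)^{-1/4}.$$

**Proof.** We must take a supremum over $h$ and over one $\lambda_I$ for each $I$. When these are fixed, the variables $X_I(h,\lambda_I)$ are independent. Each has the law of $X^B(\lambda_I)$, where $X^B$ denotes $X$ restricted to $|k'|\le B$. If the unrestricted maximizer violates this restriction, it has $\mathcal E\ge B^2/b$. Hence, since $a_b\le Cb$,
$$0\le X(\lambda)-X^B(\lambda)\le\Big(X(\lambda/2)-\frac{\lambda B^2}{4b}\Big)_+\le|X(\lambda/2)-EX(\lambda/2)|.$$
By (2.2) there are independent $\zeta_I\ge0$ with $Ee^{\zeta_I/4}\le3$ such that
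$$|X_I(h,\lambda_I)-\lambda_I^{-1/3}a_b|\le C_K\{\varepsilon a_b+\varepsilon^{-1/3}(1+\zeta_I)^{2/3}\}.\tag{2.3}$$

Round the nodal values of $h$ to multiples of $B^{-2}/d$, obtaining $\bar h$. Round each $\lambda_I$ to a grid of mesh $B^{-2}$ in $[1/K,K]$. Counting successive increments of $\bar h$ shows that at most $B^{C_Kd}$ choices remain. The expected maximum of $d^{-1}\sum\zeta_I$ over these choices is at most $C_K\log B$. Take $\varepsilon=(\log b)^{-1/4}$. By Jensen's inequality, the expected maximum of the average of (2.3) is at most $C_K\{\varepsilon a_b+(\log b)^{3/4}\}\le C_K\varepsilon a_b$.

Rounding the $\lambda_I$ costs at most $C_K$. Rounding $h$ costs at most
$$\sup\sum_I\pm\{W_I(h+k_I)-W_I(\bar h+k_I)-W_I(h)+W_I(\bar h)\},$$
the supremum being over $h$, the $k_I$ and the signs. Here (2.1) applies with $r^2=4B^{-2}/d$, $\nu=Cdb$ and $Q=CB$, as is seen by rounding all nodal values to multiples of $c\theta^2r^2$. The expected cost is at most $C(b\log B)^{1/2}/B\le C$. □

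**Lemma 2.3.** *Along the sequence $b=2^{2^i}$, the ratio $a_b/\log b$ converges to a limit $\alpha\in(0,\infty)$.*

**Proof.** An element of $\mathcal P_{b^2}$ is a function $h\in\mathcal P_b$ plus one refinement $k_I\in\mathcal P_b(I)$ on each of $b$ intervals. Its energy is $\mathcal E(h)+b^{-1}\sum\mathcal E(k_I)$. Put $\varepsilon=(\log b)^{-1/4}$.

By Lemma 2.2 with $d=1$, restricting slopes to $[-b^4,b^4]$ changes $a_b$ and $a_{b^2}$ by factors $1+O(\varepsilon)$. Now apply Lemma 2.2 with $d=b$ and $B=b^5$. Decomposing the restricted maximizer in $\mathcal P_{b^2}$ gives $a_{b^2}\le2a_b(1+C\varepsilon)$. Optimizing first over $h$ and then over the $k_I$ gives $a_{b^2}\ge2a_b(1-C\varepsilon)$. The numbers $\varepsilon$ are summable along the sequence. □

We can now define
$$\kappa=2^{-1/2}(4\alpha/3)^{3/4}.\tag{2.4}$$
Let $\mathcal L$ be the class of 1-Lipschitz functions on $[0,1]$ with $|h(0)|\le1$. Let $\mathcal L_0$ be the subclass with $h(0)=h(1)=0$. Write $h^{[n]}$ for the linear interpolation of $h$ at the points $i/n$.

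**Theorem 2.1.** *As $n\to\infty$, with the supremum taken over either $\mathcal L$ or $\mathcal L_0$,*
$$E\sup_hW(h^{[n]})\sim\sqrt2\,\kappa(\log n)^{3/4}.$$

**Proof.** Choose $b=2^{2^i}$ with $b^3\le\log n<b^6$, and put
$$J=\lfloor\log n/\log b\rfloor,\qquad R^2=Ja_b\sim\alpha\log n,\qquad B=b^5 .$$
For large $n$ we have $J\ge b^2$ and $2R\le B$.

If $d\le d'\le2d$, then (2.1) with $r^2=C/d$, $\nu=Cd$, $Q=C$ gives $E\sup_{\mathcal L}|W(h^{[d]})-W(h^{[d']})|\le C$. Replacing $n$ by $b^J$ therefore costs $O(\log\log n)$. Put $\beta(t)=(4t/3)^{3/4}$, so that $\beta'=\beta^{-1/3}$. After multiplying all heights by $R$, it remains to prove
$$E\sup_hW(h^{[b^J]})=(\beta(1)+o(1))R^2\tag{2.5}$$
for $h$ in $R\mathcal L$ and in $R\mathcal L_0$.

Fix a small $\varepsilon>0$ and set $t_j=\varepsilon+1-j/J$. The constants $K$ and $\tau>0$ below depend only on $\varepsilon$. Write $h_j=h^{[b^j]}$. On an interval $I$ of the grid of mesh $b^{-j}$, let $p$ be the slope of $h_j$ and put
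$$k=h_{j+1}-h_j,\qquad G_I=|I|^{-1}\{W_I(h_{j+1})-W_I(h_j)\},\qquad\Delta_I=\Delta_I(h_j).$$
By Lemma 2.2,
$$E\sup_h\sum_{j<J}\sum_I|I|\Delta_I=o(Ja_b)=o(R^2).\tag{2.6}$$
Call $k$ *steep* if $\tau R<\max|k'|\le B$. For steep $k$ and $2/K\le\lambda\le K$,
$$G_I-\tfrac\lambda2\mathcal E(k)\le X_I(h_j,\lambda/2)-\frac{\lambda\tau^2R^2}{4b}\le\Delta_I\tag{2.7}$$
when $n$ is large, because $R^2/b\ge ba_b$.

*Upper bound.* On $[-1,1]$ let $w(x)=(1+\varepsilon-x^2)^{1/2}$, so that $-w''=(1+\varepsilon)w^{-3}$. Define
$$V_j(p)=R^2\beta(t_j)\,w(p/R),\qquad\lambda=\beta(t_{j+1})\,w(p/R)^{-3}.\tag{2.8}$$
The reason for this choice is the identity
$$\lambda^{-1/3}a_b=\frac{R^2}{J}\beta'(t_{j+1})\,w(p/R)=V_j(p)-V_{j+1}(p)+O_\varepsilon(R^2/J^2).\tag{2.9}$$
Choose $K$ and $\tau$ so that $\lambda\in[1/K,K]$, $-V_{j+1}''\ge2/K$ on $[-R,R]$, and $-V_{j+1}''\ge\lambda$ at those points of $[-R,R]$ within $\tau R$ of $p$.

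Since $k'$ has mean zero on $I$, Taylor's formula gives
$$G_I+\frac1{|I|}\int_IV_{j+1}(p+k')\le V_{j+1}(p)+\lambda^{-1/3}a_b+\Delta_I .$$
For $k$ not steep this follows from the definition of $\Delta_I$. For steep $k$ it follows from (2.7) with parameter $2/K$. Insert (2.9), multiply by $|I|$, and sum over $I$ and $j$. The terms $\int V_j(h_j')$ telescope. We have $V_J\ge0$ and $E\sup|W(h_0)|\le C\sqrt R$, so (2.6) yields
$$E\sup_{R\mathcal L}W(h_J)\le\big(\beta(1+\varepsilon)\sqrt{1+\varepsilon}+o(1)\big)R^2 .$$

*Lower bound.* Now take $w(x)=(1-x^2)^{1/2}$ in (2.8), and put $\lambda'=(1+\varepsilon)\lambda$. Choose $K$ and $\tau\le\varepsilon/2$ so that, whenever $|p|\le(1-\varepsilon)R$, we have $\lambda'\in[2/K,K]$ and $-V_{j+1}''\le\lambda'$ within $\tau R$ of $p$.

Starting from $h_0=0$, refine each interval as follows. If $|p|\le(1-\varepsilon)R$ and the maximizer in $X_I(h_j,\lambda')$ is not steep, let $k$ be that maximizer. Otherwise let $k=0$. All slopes stay in $[-R,R]$, so $h_J\in R\mathcal L_0$.

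If $|p|\le(1-\varepsilon)R$, then
$$G_I+\frac1{|I|}\int_IV_{j+1}(p+k')\ge V_{j+1}(p)+\lambda'^{-1/3}a_b-2\Delta_I .$$
This follows from Taylor's formula when the maximizer is used. When the maximizer is steep, it holds because (2.7) gives $\lambda'^{-1/3}a_b\le2\Delta_I$. By concavity of $\beta$, $\lambda'^{-1/3}a_b\ge(1-\varepsilon)(V_j(p)-V_{j+1}(p))$. If instead $|p|>(1-\varepsilon)R$, then $w(p/R)\le\sqrt{2\varepsilon}$. In both cases the left side of the last display is at least
$$V_j(p)-\sqrt{2\varepsilon}\,R^2(\beta(t_j)-\beta(t_{j+1}))-2\Delta_I .$$
Summing as before and using $V_J\le R^2\beta(\varepsilon)$, we get
$$EW(h_J)\ge\big\{(1-\sqrt{2\varepsilon})(\beta(1+\varepsilon)-\beta(\varepsilon))-o(1)\big\}R^2 .$$
Letting $\varepsilon\downarrow0$ in the two bounds proves (2.5). □

By *Poisson noise* we mean a Poisson process of rate one minus Lebesgue measure, or the negative of this. For such a noise $Z$, let $Z_n(h)$ be the noise of the signed region under $x\mapsto nh(x/n)$, $0\le x\le n$.

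**Lemma 2.4.** *As the real number $n$ tends to infinity, $E\sup_hZ_n(h)\sim\sqrt2\,\kappa\,n(\log n)^{3/4}$ over either $\mathcal L$ or $\mathcal L_0$. This holds whichever of the points on a graph are counted.*

**Proof.** For $d$ a power of 2, let $h^{(d)}$ equal $\lfloor d\,h(i/d)\rfloor/d$ on $[i/d,(i+1)/d)$. There are at most $C^d$ pairs $(h^{(d)},h^{(2d)})$, and after scaling by $n$ each pair encloses area at most $Cn^2/d$. For $d\le2n$, Bernstein's inequality gives
$$E\sup_h|Z_n(h^{(2d)})-Z_n(h^{(d)})|\le C\big(\sqrt{(n^2/d)\,d}+d\big)\le Cn .$$
For $n\le d<2n$, the difference $|Z_n(h)-Z_n(h^{(d)})|$ is at most the area plus the number of points in a band around $h^{(d)}$. There are at most $C^d$ bands, each of area at most $Cn$, so this too has expected supremum at most $Cn$. If $q$ is a power of 2 with $n/q\asymp(\log n)^2$, replacing $h$ by $h^{(q)}$ therefore costs $O(n\log\log n)$.

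Komlós, Major and Tusnády (1975) couple a sum of $j\ge2$ independent centered Poisson(1) variables with an $N(0,j)$ variable so that the absolute difference exceeds $C\log j+x$ with probability at most $Ce^{-cx}$. Use this independently in the grid squares of side $n/q$ to couple $Z$ with a white noise. The differences on the squares are independent and centered, with subexponential norm $O(\log\log n)$.

At most $Cq^2/d$ squares lie between $h^{(d)}$ and $h^{(2d)}$. The same chaining, now from $d=1$ to $q$, bounds the expected supremum of the coupling error by $Cq\log n\log\log n=o(n)$. Finally, $E\sup|W(h^{(q)})-W(h^{[q]})|\le C$ by (2.1). Apply Theorem 2.1, noting that $\log q\sim\log n$. □

For both white and Poisson noise, the Poincaré inequality shows that for any family of subsets $A$ of a fixed set $S$,
$$\operatorname{var}\sup_AZ(A)\le|S|.\tag{2.10}$$
A *lower set* is a subset of the positive quadrant that contains $(0,x]\times(0,y]$ whenever it contains $(x,y)$.

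**Corollary 2.1.** *Let $P_N$ be the empirical measure of $N$ independent uniform points in the unit square, and let $A$ range over the lower sets of the square. Then, in probability,*
$$N^{1/2}(\log N)^{-3/4}\sup_A\,(P_N(A)-|A|)\to2^{1/4}\kappa .$$

**Proof.** Scale the square to area $N$ and rotate it through $45^\circ$. The boundaries of its lower sets become the graphs of $\mathcal L_0$ scaled by $n=\sqrt{2N}$. Apply Lemma 2.4 and (2.10). Passing from a Poisson number of points to $N$ points changes the counts by $O_p(\sqrt N)$. □

## 3. The approximation theorems

We treat two models together. In both, $\Omega=(0,n]\times(0,m]$ with $n\ge m\to\infty$, and $\Lambda=\log m$.

* **Model G.** The sides are integers and $Z$ is white noise. A lower set is *admissible* if it is a union of unit lattice cells. Put $L(x,y)=\log\min(x,y)$.
* **Model P.** Here $m=n$ and $Z$ is Poisson noise. Every lower set is admissible. Put $L(x,y)=\frac12\log(xy)$.

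Cell boundaries in Model G, and the boundary of $\Omega$, are ignored. Norms are those of $L_2(\Omega)$. Let $D=\{L\ge0\}$ and
$$g(x,y)=\kappa\,L(x,y)^{3/4}(xy)^{-1/2}\,1_D(x,y),\qquad\Theta=\|g\|^2 .$$
Integration in logarithmic coordinates gives
$$\Theta=\tfrac25\kappa^2\Lambda^{5/2}\big(\log n-\tfrac37\Lambda\big)\ \text{ in G},\qquad\Theta=\tfrac{16}{35}\kappa^2\Lambda^{7/2}\ \text{ in P}.\tag{3.1}$$

An *isotonic fit* to $Z$ is a function $\hat f$ on $\Omega$, taking finitely many values, such that every set $\{\hat f>s\}$ is an admissible lower set and
$$Z(A)\le\int_A\hat f\quad\text{for all admissible }A\subset\Omega,\quad\text{with equality for }A=\{\hat f>s\}.\tag{3.2}$$
This is the usual characterization of isotonic regression (Barlow et al., 1972). It implies that $\{\hat f>s\}$ attains
$$M(s):=\max_A\{Z(A)-s|A|\}=\int(\hat f-s)_+ .\tag{3.3}$$
Property (3.2) is preserved if we reflect $\Omega$ through its center and change the signs of $Z$ and $\hat f$. It is therefore enough to study the positive part of $\hat f$.

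We use the coordinates
$$u=\tfrac12\log(x/y),\qquad v=xy,$$
which preserve area. Apart from points on the graph, the bounded nonempty lower sets are exactly the sets $\{v<h_A(u)\}$ that are bounded and satisfy $|h_A'|\le2h_A$. Write $[A]$ for the largest admissible lower set contained in $A$.

In the next lemma the lattice of Model G may be translated arbitrarily, its cells then being intersected with the quadrant.

**Lemma 3.1.** *Let $0<\eta<1/10$, and let $z$ have coordinates $(u_0,v)$ with $L(z)\ge L_0(\eta)$. Put*
$$S=\{u_0\le u<u_0+\eta\},\qquad\Gamma=2\kappa\eta\sqrt v\,L(z)^{3/4}.$$

(a) *The supremum of $Z(A\cap S)$ over admissible $A$ with $v\le h_A(u_0)\le e^\eta v$ has mean at most $(1+C\eta)\Gamma$.*

(b) *If $|v'/v-1|\le\eta^2$, there is a random function $h$ on $[u_0,u_0+\eta]$, with end values $v,v'$ and $|h'|\le2h$, such that*
$$E\inf_AZ([A]\cap S)\ge(1-C\eta)\Gamma .$$
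*The infimum is over the lower sets with $h_A=h$ on this interval.*

**Proof.** The functions in (a) have the form
$$h_A(u_0+\eta t)=v+2\eta e^{3\eta}v\,\phi(t),\qquad\phi\in\mathcal L .$$
For (b), consider the chord from $v$ to $v'$ plus $2\eta(1-2\eta)v\,\phi(t)$, with $\phi\in\mathcal L_0$. Such a function satisfies $|h'|\le(2-3\eta)v$ and $h\ge(1-\eta)v$, so $|h'|\le2h$.

In both cases an affine map carries the graph of $\phi$ to that of $h$. It multiplies areas by $\rho^2$, where $\rho=(1+O(\eta))\eta\sqrt{2v}$. In Model P we have $\log\rho=L(z)+O_\eta(1)$, and both assertions follow from Lemma 2.4.

In Model G write $z=(x,y)$, and suppose by symmetry that $y\le x$. Put $q=\lceil y\rceil$. For any lower set with $v\le h_A(u_0)\le e^\eta v$, let $A^q$ be the part of $S$ under the interpolation of $h_A$ in $q$ equal steps. We claim that
$$E\sup_A|Z([A]\cap S)-Z(A^q)|\le C\sqrt v.\tag{3.4}$$

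The set $A\cap S$ lies in $(0,2x]\times(0,2y]$, and a monotone path crosses at most $Cx$ cells of this rectangle. The interpolation changes the area by at most $Cv/q\le Cx$. The two sets in (3.4) thus differ in area at most $Cx$.

The first set is determined by a monotone sequence of at most $Cy$ row lengths in $[0,2x]$. Rounding these to multiples of $\theta^2x/y$ changes the area by at most $C\theta^2x$ and leaves at most $(C/\theta)^{Cy}$ monotone sequences. The same bounds hold for $A^q$ when its nodal values are rounded to multiples of $\theta^2v/q$. Hence (2.1) applies with $r^2=Cx$ and $\nu=Cy$, proving (3.4).

Since $\log q\sim L(z)$, both assertions now follow from Theorem 2.1. In (b) we take the maximizing polygon $\phi^{[q]}$. □

**Theorem 3.1.** *Let $\hat f$ be an isotonic fit. Put $f=\hat f_+$ in Model G and $f=\min(\hat f_+,1)$ in Model P. Then $E\|f-g\|^2=o(\Theta)$.*

**Proof.** Let $s_*=\infty$ in G and $s_*=1$ in P. By (3.3),
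$$V:=2\int f\,dZ-\|f\|^2=2\int_0^{s_*}M(s)\,ds .$$
Fix a small $\eta$. Put $S_i=\{i\eta\le u<(i+1)\eta\}$ and $v_k=e^{k\eta}$.

*Upper bound for $V$.* Suppose that an admissible $A\subset\Omega$ meets $S_i\cap D$, and that $v_k\le h_A(i\eta)<v_{k+1}$. Then the point $z$ with coordinates $(i\eta,v_k)$ lies in $\Omega$ and has $L(z)\ge-1$. There are at most $C_\eta\Lambda\log n$ such pairs $(i,k)$. For each of them put
$$\xi_{ik}=v_k^{-1/2}\sup_A\Big(Z(A\cap S_i\cap D)-(1+C\eta)\int_{A\cap S_i}g\Big)_+ ,$$
the supremum being over the sets $A$ just described.

For a suitable absolute constant $C$ we have $E\xi_{ik}^2\le C_\eta$. To see this, suppose first that $L(z)$ is large in terms of $\eta$. Then $S_i\setminus D$ is a fixed subset of every such $A$, and its noise has mean zero. Direct integration gives $\int_{A\cap S_i}g\ge(1-C\eta)\Gamma$, so Lemma 3.1(a) and (2.10) give the bound.

Suppose next that $L(z)\le C_\eta$. In Model G only boundedly many rows, or boundedly many columns, are involved. Each contributes at most the maximum of a Brownian motion run for time $Cv_k$. In Model P we have $v_k\asymp_\eta1$, and it suffices to count points and area.

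For every admissible $A\subset\Omega$ and $s>0$, summing over the sectors gives
$$Z(A\cap D)-(1+C\eta)\int_Ag-s|A|\le\sum_{i,k}\big(\xi_{ik}\sqrt{v_k}-\tfrac12s\eta v_k\big)_+ .$$
Take $A=\{\eta f>s\}$ and integrate over $s$. The result is
$$\int_Df\,dZ\le(1+C\eta)\langle f,g\rangle+\tfrac\eta2\|f\|^2+\eta^{-2}\sum\xi_{ik}^2 .$$

In Model G, $\Omega\setminus D$ consists of one row and one column. By the one-dimensional formula for $\delta$, its contribution is at most $\|f\|Y\le\frac\eta2\|f\|^2+Y^2/2\eta$, where $EY^2\le C\log n$. In Model P, $\Omega\setminus D$ has area at most $C\log n$ and $0\le f\le1$, so we again count points and area. In both models we conclude that
$$V\le\Theta-\|f-g\|^2+C\eta\big(\Theta+\|f-g\|^2\big)+\Xi,\qquad E\,\Xi\le C_\eta\Lambda\log n=o(\Theta).\tag{3.5}$$

*Lower bound for $EV$.* For $s=e^{-t}$ put $\ell_t(u)=L(e^{t+u},e^{t-u})$. This equals $t-|u|$ in G and $t$ in P. Let $U_t$ be the interval of those $u$ for which
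$$\ell_t(u)\ge\sqrt\Lambda\qquad\text{and}\qquad(\Lambda e^{t+u},\Lambda e^{t-u})\in\Omega .$$
It is empty unless $\sqrt\Lambda\le t\le\log n$. On $U_t$ set $h_0=\kappa^2e^{2t}\ell_t^{3/2}$. Uniformly, $h_0'/h_0\to0$, and $L\sim\ell_t$ on the graph of $h_0$.

In each sector $S_i$ lying over $U_t$, take the function given by Lemma 3.1(b), with the end values of $h_0$. These functions join to form one graph, which lies in $\Omega$ for large $m$. Let $A$ be the lower set that it generates. The contribution of each such sector to $E\{Z([A])-s|[A]|\}$ is at least
$$(1-C\eta)\,2\kappa\eta\sqrt{h_0}\,\ell_t^{3/4}-(1+C\eta)\,s\eta h_0\ \ge\ (1-C\eta)\,\kappa^2e^t\eta\,\ell_t^{3/2},$$
where the functions are evaluated at $i\eta$.

Outside these sectors, $A$ is nonrandom and has area at most $\max h_0$. In Model G the set $[A]$ can vary there only in one row and one column. Their noise has expected supremum at most $C\max\sqrt{h_0}$ in absolute value. It follows that
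$$EM(e^{-t})\ge\kappa^2e^t\Big\{(1-C\eta)\int_{U_t}\ell_t^{3/2}\,du-C\Lambda^{3/2}\Big\}.$$
This is trivially true if no whole sector lies over $U_t$.

Now integrate over $\sqrt\Lambda\le t\le\log n$. The map $(t,u)\mapsto(t+u,t-u)$ has Jacobian 2. The two restrictions defining $U_t$ remove from $\Theta$ only $O(\Lambda^{7/4}\log n)$ and $O(\Lambda^{3/2}\log\Lambda\,\log n)$. Hence $EV\ge(1-C\eta-o(1))\Theta$. Combine this with (3.5) and let $\eta\downarrow0$. □

Most of $\Theta$ comes from points near a corner of $\Omega$. To find the fit in the interior we move the origin of the coordinates.

**Theorem 3.2.** *In either model, for fixed $(x,y)\in(0,1)^2$ and $\varphi$ as in (1.1),*
$$\sqrt{mn}\,\Lambda^{-3/4}\hat f(nx,my)\to\kappa\,\varphi(x,y)\quad\text{in probability}.$$

**Proof.** Fix $a>0$, on which constants may now depend. Place the vertex of the quadrant at $(-an,-am)$. In the new coordinates the corners $(0,m)$ and $(n,0)$ both have $v=v_0:=a(1+a)mn$. Their $u$-coordinates bound an interval $U$ of length $\log(1+1/a)$, and $L=\Lambda+O(1)$ on $\Omega$.

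A lower set $A$ of $\Omega$ is bounded by a monotone path between these two corners. This path is the graph of a function $h$ on $U$ with end values $v_0$ and $|h'|\le2h$, and every such function arises in this way. The region under $h$ is the disjoint union of $A$ and a fixed set $A_*$.

Put $\omega=\kappa\Lambda^{3/4}\sqrt{v_0}$ and divide $U$ into intervals of length $\eta$. Only boundedly many heights $v_k$ occur. Lemma 3.1(a) and (2.10) therefore give, for admissible $A$,
$$E\sup_A\Big\{Z(A)-2\omega\int_U\sqrt{h/v_0}\,du\Big\}\le(C\eta+o(1))\,\omega .$$
Lemma 3.1(b), with all end values equal to $v_0$, gives an admissible set $A_0$ with
$$EZ(A_0)\ge(2|U|-C\eta)\,\omega,\qquad|A_0|+|A_*|\le(|U|+C\eta)\,v_0 .$$

Take $s=\omega/v_0$, and let $\hat h$ describe $\{\hat f>s\}$. Since this set attains (3.3), comparison with $A_0$ yields
$$E\int_U\Big(\sqrt{\hat h/v_0}-1\Big)^2du\le C\eta+o(1).$$
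As $\eta$ is arbitrary and $\log\hat h$ is 2-Lipschitz, $\hat h/v_0\to1$ uniformly in probability.

With probability tending to one, then, $\hat f(nx,my)>s$ if $(x+a)(y+a)<a(1+a)$, and $\hat f(nx,my)\le s$ under the opposite strict inequality. These two inequalities say that $\varphi(x,y)$ is respectively greater or less than $\{a(1+a)\}^{-1/2}$. Moreover $\sqrt{mn}\,\Lambda^{-3/4}s=\kappa\{a(1+a)\}^{-1/2}$. Varying $a$ covers all positive levels, and reflection covers the negative ones. □

## 4. The limit theorem for a two-way table

Let $\varepsilon=(\varepsilon_{ij})$ be an $n\times m$ matrix of independent standard normal variables. Let $\hat\theta$ be its Euclidean projection on the cone of matrices that are nonincreasing in each index. Put $T=\|\hat\theta\|^2$ and $\delta=ET$, and define
$$g_{ij}=\kappa\,\frac{(\log\min(i,j))^{3/4}}{\sqrt{ij}},\qquad\gamma_{ij}=g_{ij}-g_{n+1-i,\,m+1-j}.$$

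**Theorem 4.1.** *As $m\to\infty$, with $n\ge m$ otherwise arbitrary,*
$$\delta\sim\tfrac45\kappa^2(\log m)^{5/2}\big(\log n-\tfrac37\log m\big),\tag{4.1}$$
$$E\|\hat\theta-\gamma\|^2=o(\delta),\qquad E\big(T-\delta-2\langle\gamma,\varepsilon\rangle\big)^2=o(\delta).\tag{4.2}$$
*Consequently $\operatorname{var}T\sim4\delta$, and $(T-\delta)/(2\sqrt\delta)$ converges in law to $N(0,1)$. For fixed $(x,y)\in(0,1)^2$,*
$$\sqrt{mn}\,(\log m)^{-3/4}\,\hat\theta_{\lceil nx\rceil,\lceil my\rceil}\to\kappa\,\varphi(x,y)\quad\text{in probability}.$$

**Proof.** Realize the $\varepsilon_{ij}$ as the noises of the cells in Model G. Then $\hat\theta$, viewed as a step function, is an isotonic fit. The last assertion is Theorem 3.2.

Apply Theorem 3.1 to the positive part of $\hat\theta$ and, after reflection, to its negative part. This gives $\delta\sim2\Theta$, which is (4.1). On a cell with $\min(i,j)\ge3$ we have $|g-g_{ij}|\le Cg_{ij}/\min(i,j)$. The squared distance between $g$ and the step function $(g_{ij})$ is therefore $O(\log n)$. This proves the first part of (4.2), and hence $\|\gamma\|^2\sim\delta$.

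The gradient of $T$ with respect to $\varepsilon$ is $2\hat\theta$. By the Poincaré inequality,
$$\operatorname{var}(T-2\langle\gamma,\varepsilon\rangle)\le4E\|\hat\theta-\gamma\|^2=o(\delta).$$
Since $\langle\gamma,\varepsilon\rangle$ is $N(0,\|\gamma\|^2)$, the remaining assertions follow. □

## 5. The one-sample limit theorem

Scale the unit square to the square $\Omega$ of Model P with $n=\sqrt N$. Let $X_1,X_2,\dots$ be independent and uniform on $\Omega$. Put $\gamma=g-\check g$, where $\check g$ is the reflection of $g$ through the center. The function $\gamma$ is uniformly bounded and has integral zero. Since $\langle g,\check g\rangle=O(\Lambda^{3/2})$,
$$\|\gamma\|^2\sim2\Theta=\tfrac{2\sqrt2}{35}\kappa^2(\log N)^{7/2}.\tag{5.1}$$

For a finite configuration $\mu$, draw horizontal and vertical lines through its points. Spread each point over the rectangle of which it is the upper right corner, and let $F_\mu\ge0$ be the area-weighted isotonic regression of the resulting density. Every lower set contains a lower set of this grid with the same points. Hence $F_\mu-1$ satisfies (3.2) for $Z=\mu-\text{Lebesgue}$ and all lower sets. When $\mu$ consists of $X_1,\dots,X_N$, the maximum likelihood estimator is $\hat f_N(z)=F_\mu(nz)$ (Robertson, 1967).

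The map $\mu\mapsto F_\mu$ preserves order almost everywhere. Indeed, let $\mu\le\mu'$ and $S=\{F_\mu>s\ge F_{\mu'}\}$. Then (3.2) gives $\int_SF_\mu\le\mu(S)\le\mu'(S)\le\int_SF_{\mu'}$, which forces $|S|=0$.

Write $f_\mu=\min(F_\mu-1,1)$.

**Lemma 5.1.** *If $\mu$ consists of the first $N$ or the first $N-1$ points, then $E\|f_\mu-\gamma\|^2=o(\Theta)$. The conclusion of Theorem 3.2 holds for $F_\mu-1$.*

**Proof.** Put $e_N=N^{-1/2}(\log N)^{5/8}$ and $\rho_\pm=1\pm e_N$. Taking Poisson numbers of the $X_i$ gives Poisson processes $\Pi_\pm$ of rates $\rho_\pm$ such that
$$\Pi_-\le\mu\le\Pi_+\quad\text{with probability }1-o(N^{-2}).\tag{5.2}$$
After a dilation by $\sqrt{\rho_\pm}$, Section 3 applies to $F_{\Pi_\pm}/\rho_\pm-1$. The dilation changes $\gamma$ by $o(\sqrt\Theta)$ in norm. Division by $\rho_\pm$ changes the truncated fit by $O(e_N)$ uniformly.

Since $Ne_N^2=o(\Theta)$ and $e_N=o(N^{-1/2}\Lambda^{3/4})$, both assertions hold for $\Pi_\pm$. They pass to $\mu$ by (5.2) and the order property. On the exceptional event the squared norm is $O(N)$. □

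**Lemma 5.2.** *Let $\mu$ consist of the first $N$ points, and write $F=F_\mu$, $f=f_\mu$. Then*
$$E\int(F-2)_+\le C\log N,\qquad E\int|f|^3\le C\log N\log\log N,$$
$$\int(F-2)_+^2=O_p\big((\log N)^{4/3}\big).$$

**Proof.** We may work on the event (5.2), with $\Pi_\pm$ extended to the plane. The part of $\Omega$ where $|u|>\log N$ has area $1/N$ and can be ignored. Cover the rest by $O(\eta^{-1}\log N)$ sectors of width $\eta$. Within a sector, let $\Pi_+(t)$ count the points with $\eta v\le t$. Since $h_A$ varies by a factor of at most $e^{2\eta}$ there, the sector contributes at most
$$\sup_{t\ge0}\{\Pi_+(t)-(1+s)e^{-2\eta}t\}\tag{5.3}$$
to $\mu(A)-(1+s)|A|$.

Let $s_1=(\log N)^{-3}\le s\le1$ and $\eta=s/16$. The drift in (5.3) is at most $-s/2$, so an exponential martingale bounds the mean of (5.3) by $C/s$. After reflection, the same reasoning applies to $\sup_t\{(1-s)e^{2\eta}t-\Pi_-(t)\}$. By (3.3),
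$$E\int(|F-1|-s)_+\le Cs^{-2}\log N,\qquad s_1\le s\le1 .$$
The first assertion is the case $s=1$. The second follows from $E\|f\|^2=O(\Theta)$ and
$$\int|f|^3\le3s_1\|f\|^2+6\int_{s_1}^1s\int(|F-1|-s)_+\,ds .$$

For the third, use $\int(F-2)_+^2=2\int_1^\infty M(s)\,ds$ and take $\eta=1/8$. For large $N$, (5.3) is at most $\sum_j(j-\frac34(1+s)t_j)_+$, where the $t_j$ are the arrival times of a Poisson process of rate one. Each sector thus contributes at most
$$\zeta=\tfrac43\sum_{j\ge1}j^2t_j^{-1}1\{t_j<2j/3\}.$$
The gamma densities of the $t_j$ give $E\zeta^{3/4}<\infty$. The $3/4$ power of the sum over the sectors therefore has mean $O(\log N)$. □

**Theorem 5.1.** *Let $\hat f_N$ be the maximum likelihood estimator of a coordinatewise nonincreasing density on the unit square, based on independent uniform points $U_1,\dots,U_N$. There are constants*
$$d_N\sim\tfrac{2\sqrt2}{35}\,\kappa^2(\log N)^{7/2}$$
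*such that both*
$$\frac{N\int(\hat f_N-1)^2-d_N}{2\sqrt{d_N}}\qquad\text{and}\qquad\frac{2\sum_i\log\hat f_N(U_i)-d_N}{2\sqrt{d_N}}$$
*converge in law to $N(0,1)$. For fixed $(x,y)\in(0,1)^2$,*
$$N^{1/2}(\log N)^{-3/4}\big(\hat f_N(x,y)-1\big)\to2^{-3/4}\kappa\,\varphi(x,y)\quad\text{in probability}.$$

**Proof.** The last assertion is contained in Lemma 5.1. For the others, define
$$H(\mu)=\max\Big\{2\int k\,d\mu-2\int k-\|k\|^2:\ k\text{ coordinatewise nonincreasing},\ |k|\le1\Big\}.$$
By (3.2), $\int k\,d\mu\le\int kF_\mu$ for such $k$, and equality holds for every function of $F_\mu$. The maximum is therefore attained at $f_\mu$, and
$$H(\mu)=\|f_\mu\|^2+2\int(F_\mu-2)_+=\int(F_\mu-1)^2-\int(F_\mu-2)_+^2 .\tag{5.4}$$

Let $\mu$ be the full sample, write $F=F_\mu$ and $f=f_\mu$, and put $d_N=EH(\mu)$. By (5.1) and the two lemmas, $d_N\sim2\Theta$.

The two statistics equal $\int(F-1)^2$ and $2\int(F\log F-F+1)$. Their difference is at most $C\int\{|f|^3+(F-2)_+^2\}$ in absolute value. By (5.4) and Lemma 5.2, each differs from $H(\mu)$ by $O_p((\log N)^{4/3})=o_p(\sqrt{d_N})$. It remains to treat $H(\mu)$.

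Let $\mu'$ be the sample with $X_N$ removed. Put $a=f(X_N)$ and $a'=f_{\mu'}(X_N)$. Inserting each maximizer in the other problem gives
$$2a'\le H(\mu)-H(\mu')\le2a .$$
Set $G=H(\mu)-2\sum_{i\le N}\gamma(X_i)$. By the Efron–Stein inequality and symmetry,
$$\operatorname{var}G\le N\,E\big(H(\mu)-H(\mu')-2\gamma(X_N)\big)^2\le8E\|f_{\mu'}-\gamma\|^2+8N\,E(a-a')^2 .$$
The first term on the right is $o(\Theta)$ by Lemma 5.1.

For the second term let $\psi(t)=t|t|$. Since $a\ge a'$, we have $(a-a')^2\le2(\psi(a)-\psi(a'))$. Furthermore,
$$N\,E\psi(a)=E\int\psi(f)\,d\mu=E\int\psi(f)F,\qquad N\,E\psi(a')=E\int\psi(f_{\mu'}).$$
The order property gives $\int\{\psi(f)-\psi(f_{\mu'})\}\le2\int(F-F_{\mu'})=2$. Also $\psi(f)(F-1)=|f|^3+(F-2)_+$. Lemma 5.2 now yields
$$N\,E(a-a')^2\le C\log N\log\log N .$$

Thus $\operatorname{var}G=o(d_N)$ and $EG=d_N$, so that
$$H(\mu)-d_N=2\sum_{i\le N}\gamma(X_i)+o_p(\sqrt{d_N}).$$
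The variables $\gamma(X_i)$ are independent, centered and uniformly bounded, and their total variance is $\|\gamma\|^2\sim d_N\to\infty$. Lindeberg's theorem completes the proof. □

## 6. Concluding remarks

In one dimension the limiting variance is three times the centering. In the plane it is four times the centering, because the fit is nonrandom to first order. By (4.2) and contiguity, the test based on $T$ has the same limiting power as the linear contrast with weights $\gamma$ against every sequence of mean matrices of bounded norm. The design also affects the leading constant: the centering for $n^2$ random points is asymptotically twice that for an $n\times n$ table.

Formula (4.1), together with the bound $\delta\le m(1+\log n)$ for small $m$, gives $\delta\le C(\log em)^{5/2}\log en$ for all $n\ge m\ge1$. Suppose that a monotone mean matrix is constant on each of $k$ rectangles partitioning the table. Its tangent cone lies in the product of $k$ monotone cones. The total squared risk of least squares with standard normal errors is at most the statistical dimension of the tangent cone (Bellec, 2018, Proposition 2.1), and hence at most $Ck(\log emn)^{7/2}$. This replaces the exponent 8 of Chatterjee, Guntuboyina and Sen (2018) by $7/2$, which cannot be lowered.

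Two questions remain open. We have no closed form for $\kappa$. We have also found only the leading terms of $\delta$ and $d_N$. Our estimates do not justify using these leading terms as centerings in the normal limits, so in applications the means would have to be computed or simulated.

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3** 224–294.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions.* Wiley.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46** 745–780.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

Chatterjee, S., Guntuboyina, A. and Sen, B. (2018). On matrix estimation under monotonicity constraints. *Bernoulli* **24** 1072–1100.

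Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.* **27** 1–47.

Grenander, U. (1956). On the theory of mortality measurement, II. *Skand. Aktuarietidskr.* **39** 125–153.

Groeneboom, P. (2019). Grenander functionals and Cauchy's formula. arXiv:1902.08806.

Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11** 328–345.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* **47** 2440–2471.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF, I. *Z. Wahrsch. verw. Gebiete* **32** 111–131.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge Univ. Press.

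Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

Otto, F., Palmieri, M. and Wagner, C. (2025). On minimizing curves in a Brownian potential. arXiv preprint.

Polonik, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist.* **26** 1857–1877.

Rhee, W. T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.* **307** 109–125.

Robertson, T. (1967). On estimating a density which is measurable with respect to a σ-lattice. *Ann. Math. Statist.* **38** 482–493.

Shor, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* **6** 179–200.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* **2** 195–223.
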